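# Worst-case output error from test data for stable analytic systems of bounded order, with application to robust Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Model Predictive Control with a learned model needs an output error bound valid for every input sequence, whereas an experiment measures the error along one sequence. In this paper we relate the two for exponentially incrementally stable systems of bounded order whose equations extend holomorphically, with fixed bounds, to a fixed complex neighbourhood. The input ranges over a box or a finite set, and the test signal must contain a uniformly distributed component at every step. We prove that the worst-case error $W$ and the stationary root mean square error $R$ satisfy $W\le R^{1-o(1)}$ as $R\to0$, uniformly over the class. No observability, controllability, state measurement or finite parametrization is assumed. For finite input sets the correction term has optimal order. It follows that least squares on one trajectory of length $T$, with sub-Gaussian output noise, identifies the plant uniformly over all input sequences at the rate $T^{-1/2+o(1)}$. If the bounds defining the class are known, this certifies the uncertainty bound of any stable Gated Recurrent Unit model with an excess of the same order. The exponent $1/2$ is optimal.

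*Keywords:* Nonlinear system identification; Model validation; Robust control of nonlinear systems; Control of constrained systems; Recurrent neural networks.

## I. Introduction

Recurrent neural networks are widely used as prediction models in Model Predictive Control (MPC). Schimperna and Magni [1] consider a Gated Recurrent Unit (GRU) network satisfying the stability condition of [2], and describe the plant as this network plus an output disturbance bounded by $\bar w_y$. By tightening the constraints they obtain recursive feasibility, constraint satisfaction and Input-to-State Stability.

These guarantees concern the real plant only if $\bar w_y$ is a true bound. In [1] it is estimated as the largest error on a test record. The controller, however, generates its own inputs for an unlimited time, and the error depends on their entire history. How to bound the mismatch is listed as a research problem in the survey [3]. Scenario methods [4], [5] give bounds that hold with high probability for a new trajectory drawn from the test distribution. They do not cover every input that a controller may produce.

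Worst-case guarantees can be expensive. Near-optimal worst-case identification needs experiments that are exponentially long in the memory [6], [7], and Lipschitz fading-memory classes have very large metric entropy [8]. Set membership methods [9] give hard bounds in terms of a measured regressor. Statistical results bound the average prediction error [10], or the error in a finite parameter vector [11]. For analytic systems, [12] gives finite-sample bounds when the state is measured and the dynamics are linear in finitely many unknown parameters. It is also classical that generic experiments distinguish analytic systems [13], [14]. This gives no bound on the distance between two systems that agree only approximately.

In this paper we prove such a bound, uniformly over analytic, exponentially incrementally stable systems of order $d$ with hidden state. The constants depend on $d$ and on the stability and analyticity bounds. Put $\ell=3+\ln(1/\varepsilon)$.

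1. An error larger than $\varepsilon$, at any time and for any input, is already visible in mean square within $O(\ell^{d/(d+1)})$ steps, up to a factor $\varepsilon^{-o(1)}$ (Theorem 4). The usual truncation of the memory needs order $\ell$ steps.
2. For an exciting test input, the rule of [1] becomes valid with high probability after inflation by $\varepsilon^{-o(1)}$, with a floor $\varepsilon$ and a test of length $\varepsilon^{-o(1)}$ (Theorem 5).
3. Least squares attains the worst-case rate $T^{-1/2+o(1)}$, also when the exciting input uses feedback (Theorem 7). This certifies $\bar w_y$ for networks of any size (Corollary 8).

To our knowledge, no nearly parametric rate over all input sequences was known for this nonparametric class. Section V shows that the first two bounds are sharp for binary inputs, and that the inequality $W\le R^{1-o(1)}$ needs both analyticity and bounded order.

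The proof combines tools from other fields. The decay of singular values of operators on holomorphic functions, and its use for fast computation of invariant averages, come from the theory of transfer operators [15], [16]. The Krylov estimate is the one behind the superlinear convergence of GMRES [17]. We apply these to powers of the output and iterate over the exponent, in the manner of Moser [18]. The statistical step follows the block small-ball method of [19].

### A. Notation and stability definitions

The infinity norm on $\mathbb C^n$ is $|\cdot|$, and $S_r=\{z\in\mathbb C^n:\operatorname{dist}(z,S)<r\}$. The input set $\mathcal U$ is of one of two kinds:

- **(C)** $\mathcal U=[-1,1]^m$;
- **(F)** $\mathcal U$ is a finite subset of $[-1,1]^m$.

The uniform probability on $\mathcal U$ is $\mu$. For a function of the inputs, $\|\cdot\|_q$ is its $L^q$ norm under independent inputs with law $\mu$, and $\|\cdot\|_\infty$ is its supremum. We consider real systems
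$$x_{k+1}=f(x_k,u_k),\qquad y_k=g(x_k),\tag{1}$$
and write $x_k=\varphi_k(x_0,u)$. The output is scalar. Several outputs are treated one at a time.

**Definition 1 (Stable analytic systems).** Fix $M\ge1$, $\rho\in(0,1)$ and $r\in(0,1]$. System (1) belongs to $\mathcal P_d$ if it has a nonempty compact positively invariant set $\mathcal X\subseteq[-1,1]^d$, equal to the closure of its interior, such that:

(i) for all $x,x'\in\mathcal X$, all inputs in $\mathcal U$ and all $k\ge0$,
$$|\varphi_k(x,u)-\varphi_k(x',u)|\le M\rho^k|x-x'|;$$

(ii) $f$ and $g$ extend holomorphically to $\mathcal X_r\times\mathcal U_r$ and $\mathcal X_r$, where $|f|\le M$ and $|g|\le1$.

The set $\mathcal X$ may depend on the system. By (i), each infinite input history determines a unique state. The corresponding output defines the *steady-state map* $F(u_{-1},u_{-2},\dots)$. We put
$$W=\|F\|_\infty,\qquad W(x)=\sup_{k\ge0,\;u}|g(\varphi_k(x,u))|,$$
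so that $W\le W(x)$ for every $x\in\mathcal X$.

**Definition 2 (Exciting input).** Fix $a\in(0,1]$. Let $(\mathcal F_k)$ be a filtration such that $\mathcal F_k$ contains the inputs before time $k$, and the states and measurements up to time $k$. The input is *exciting* if
$$\Pr(u_k\in E\mid\mathcal F_k)\ge a\,\mu(E)$$
for all $k$ and all Borel sets $E$.

Examples are independent uniform inputs, multilevel signals with uniform levels and geometric holding times, and any feedback law that is replaced by a uniform draw with probability $a$ at each step.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,\mathcal U,M,\rho,r$ and, where these appear, on $a$ and the noise level. For $\varepsilon\in(0,1]$ we set
$$\ell=3+\ln\frac1\varepsilon,\qquad \kappa=\begin{cases}\ln\ell&\text{in case (C)},\\ 1&\text{in case (F)},\end{cases}\qquad \Delta_d(\varepsilon)=\kappa\,\ell^{d/(d+1)}.$$
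Thus $e^{C\Delta_d(\varepsilon)}=\varepsilon^{-o(1)}$ as $\varepsilon\to0$.

## II. Control scheme and certification problem

The controller of [1] consists of an observer and an MPC, both based on a GRU model $(f_{\mathcal M},g_{\mathcal M})$ with $n$ neurons. Under the weight condition $\nu<1$ of [2], the model is a contraction of $[-1,1]^n$ in the infinity norm [1]. The plant is assumed to satisfy
$$x^{\mathcal M}_{k+1}=f_{\mathcal M}(x^{\mathcal M}_k,u_k),\qquad y_k=g_{\mathcal M}(x^{\mathcal M}_k)+w_{y,k},\qquad |w_{y,k}|\le\bar w_y.\tag{2}$$
We recall the part of the main theorem of [1] that we need. It is used only in Corollary 8.

**Theorem 3 ([1]).** Assume (2), with $y_k$ measured exactly. Assume also the design conditions of [1], which in the notation of that paper are $\nu<1$, $\nu_o<1$,
$$L\bar y<h-\tilde e_oa_N-b_N-w_L,\qquad \rho_s^N(L_{max}\hat e_{o,k}+\bar w)\le\alpha(1-\rho_s)\quad\forall k\ge0.$$
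If the optimal control problem is initially feasible and the initial observer error is at most $\hat e_{o,0}$, then the problem remains feasible and the input and output constraints hold at all times.

Suppose that the plant $P$ and the model have been driven by the same input history. For instance, both may start at rest under the same constant input. The smallest bound for which (2) holds over all histories is
$$w^\star=\|F_P-F_{\mathcal M}\|_\infty .$$
The problem is to obtain from data an upper bound on $w^\star$ that is close to $w^\star$.

If $P\in\mathcal P_d$, the parallel connection of plant and network, with the rescaled difference of their outputs, belongs to $\mathcal P_{d+n}$ for suitable $M,\rho,r$. The next section applies to this error system.

## III. Test error and worst-case error

### A. Reduction to short horizons

The following theorem is the main result.

**Theorem 4.** There is $C$ such that the following holds for every system in $\mathcal P_d$, every $x\in\mathcal X$ and every $\varepsilon\in(0,1]$. Let
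$$y_k=g(\varphi_k(x,u)),\qquad N=\lceil C\ell^{d/(d+1)}\rceil,\qquad A=e^{C\Delta_d(\varepsilon)}.$$
Then
$$W(x)\le\max\Big\{\varepsilon,\;A\max_{0\le k\le N}\|y_k\|_2\Big\}.\tag{3}$$

**Proof:** See Appendix B.

The constant does not depend on the shape of the reachable set. This matters for error systems, whose reachable sets can become arbitrarily thin as the model approaches the plant.

### B. Validation with a random input

**Theorem 5.** There is $C$ such that the following statements hold for every system in $\mathcal P_d$ and every $\varepsilon\in(0,1]$, with $\bar A=e^{C\Delta_d(\varepsilon)}$.

(a) Let the input be stationary and exciting, and let $R$ be the root mean square of the steady-state output. Then $W\le\max\{\varepsilon,\bar AR\}$. In particular, if $R>0$,
$$W\le R\,e^{C\Delta_d(R)}.\tag{4}$$

(b) Let $\beta\in(0,1)$ and $T\ge\bar A\ln(2/\beta)$. For any initial state and any exciting input, with probability at least $1-\beta$,
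$$W\le\max\Big\{\varepsilon,\;\bar A\max_{0\le k\le T}|y_k|\Big\}.\tag{5}$$

**Proof:** See Appendix C.

**Remark 6.** For a model fixed before the test, (5) is a rigorous version of the rule used in [1]. Its constants depend on the network as well as on the plant class.

Some condition like Definition 2 is necessary. The analytic error $(u_{k-1}-u_{k-2})(u_{k-2}-u_{k-3})$ vanishes on every signal that holds each level for at least two samples.

## IV. Design of the uncertainty bound

### A. Identification from one noisy trajectory

We now allow measurement noise and remove the dependence on the network. An unknown plant $P\in\mathcal P_d$ starts from an unknown state and receives an exciting input. We observe $y_k+v_k$ for $k=0,\dots,T$. The noise satisfies
$$\mathbb E[e^{tv_k}\mid\mathcal F_{k-1},u_{k-1}]\le e^{\sigma_v^2t^2/2}\qquad\forall t\in\mathbb R$$
for some $\sigma_v>0$, with no conditioning when $k=0$.

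A *least squares estimate* is any $\hat P\in\mathcal P_d$, together with an initial state, whose simulated output $\hat y_k$ brings $\sum_k(y_k+v_k-\hat y_k)^2$ within $1$ of its infimum over the class.

**Theorem 7.** There is $C$ such that, for $T\ge C$ and with probability at least $1-1/T$, every least squares estimate satisfies
$$\|F_{\hat P}-F_P\|_\infty\le\varepsilon_T:=T^{-1/2}e^{C\Delta_{2d}(1/T)}=T^{-1/2+o(1)}.\tag{6}$$

**Proof:** See Appendix D.

### B. Recursive feasibility and constraint satisfaction for the plant

**Corollary 8.** On the event of Theorem 7, simultaneously for all GRU models with $\nu<1$, the number
$$\bar w_y=\|F_{\hat P}-F_{\mathcal M}\|_\infty+\varepsilon_T$$
satisfies
$$w^\star\le\bar w_y\le w^\star+2\varepsilon_T.$$
In case (C), suppose also that plant and model states come from a common input history, and that the controller designed with $\bar w_y$ meets the hypotheses of Theorem 3 other than (2). Then the MPC is recursively feasible and the real plant satisfies the constraints at all times.

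**Proof:** The inequalities follow from (6) and the triangle inequality. Since $\bar w_y\ge w^\star$, (2) holds for every input sequence, including the one generated in closed loop. Theorem 3 applies. $\square$

The network may have any size and may be trained on the same data.

**Remark 9.** The exponent $1/2$ cannot be improved by any experiment or estimator. With independent Gaussian noise of variance $\sigma_v^2$, the plants $g\equiv0$ and $g\equiv\sigma_v/\sqrt{T+1}$ give data with Kullback–Leibler divergence $1/2$. By Pinsker's inequality, any decision between them is wrong with probability at least $1/4$ for one of them. Taking the zero model gives the same limit for estimating $w^\star$.

## V. Examples

**Theorem 10.** Let the inputs be scalar, independent and uniform on $\mathcal U$. In (b)–(d), $\mathcal U=[-1,1]$.

(a) Let $\mathcal U=\{-1,1\}$, $M=3$, $\rho=1/2$ and $r=1$. For every $d$ and every small $\varepsilon$ there are a system in $\mathcal P_d$, an initial state and an integer $K\ge c\,\ell^{d/(d+1)}$ such that:

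- $W>\varepsilon$ and $W\ge2^{K/2}R$;
- $y_k=0$ for all $k<K$ and all inputs;
- a test of length $T$ is identically zero with probability at least $1-T2^{-K}$.

(b) There are first-order systems in a fixed class $\mathcal P_1$ with $W\to0$ and
$$W/R\ge\exp\big(c(\ln\ln(1/W))^2\big).$$

(c) For any fixed $s$, if analyticity is replaced by a bound on the derivatives up to order $s$, no uniform inequality $W\le CR^\alpha$ with $\alpha>0$ holds, even for $d=1$.

(d) There are GRU networks of increasing size, with a common $\nu<1$ and common $M,\rho,r$, such that $R\to0$ and $W\ge cR^\alpha$. Here $c>0$ and $\alpha\in(0,1)$ do not depend on the size.

**Proof:** See Appendix E.

By (a), for binary inputs the horizon in Theorem 4 is optimal up to a constant. So are the logarithms of the factor in Theorem 5(a) and of the test length in Theorem 5(b). For continuous inputs, (b) shows that the factor in (4) cannot be a constant. Its exact size in that case remains open.

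## VI. Conclusion

For stable analytic systems of bounded order, the error on an exciting test input controls the error on every input, with a loss smaller than any power of the accuracy. The uncertainty bound required by GRU-based robust MPC can therefore be certified from one noisy input-output trajectory at a nearly parametric rate.

The results concern the amount of data. They require known bounds for the plant class, the constants are not optimized, and no efficient algorithm is claimed for computing $\hat P$ or $\bar w_y$. Process noise and output constraints during the experiment are not treated. Analyticity is a real restriction: the four-tank benchmark of [1] violates it when a tank is empty.

## References

[1] I. Schimperna and L. Magni, "Robust constrained nonlinear Model Predictive Control with Gated Recurrent Unit model – Extended version," arXiv:2307.10069, 2023.

[2] F. Bonassi, M. Farina and R. Scattolini, "On the stability properties of Gated Recurrent Units neural networks," *Systems & Control Letters*, 157, 2021.

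[3] F. Bonassi, M. Farina, J. Xie and R. Scattolini, "On Recurrent Neural Networks for learning-based control: recent results and ideas for future developments," *J. Process Control*, 114, 2022.

[4] E. Terzi, F. Bonassi, M. Farina and R. Scattolini, "Learning model predictive control with long short-term memory networks," *Int. J. Robust Nonlinear Control*, 31, 2021.

[5] G. Pantazis and M. S. Chong, "Set-based state estimation for unknown dynamical systems from noisy output data with probabilistic guarantees," arXiv:2611.19716, 2026.

[6] M. A. Dahleh, T. V. Theodosopoulos and J. N. Tsitsiklis, "The sample complexity of worst-case identification of FIR linear systems," *Systems & Control Letters*, 20, 1993.

[7] M. A. Dahleh, E. D. Sontag, D. N. C. Tse and J. N. Tsitsiklis, "Worst-case identification of nonlinear fading memory systems," *Automatica*, 31, 1995.

[8] Y. Pan, C. Hutter and H. Bölcskei, "Metric-entropy limits on the approximation of nonlinear dynamical systems," arXiv:2407.01250, 2024.

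[9] M. Karimshoushtari and C. Novara, "Design of experiments for nonlinear system identification: a set membership approach," *Automatica*, 119, 2020.

[10] I. Ziemann, H. Sandberg and N. Matni, "Single trajectory nonparametric learning of nonlinear dynamics," *COLT*, 2022.

[11] M. Petreczky, J. Leth, E. Lukacs and B. Daroczy, "From PAC bounds on the generalization error to PAC bounds on the parameter estimation error," arXiv:2611.09767, 2026.

[12] N. Musavi, Z. Guo, G. Dullerud and Y. Li, "Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees," arXiv:2411.00656, 2024. See also arXiv:2608.29908.

[13] H. J. Sussmann, "Single-input observability of continuous-time systems," *Math. Systems Theory*, 12, 1979.

[14] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Science*, 12, 2002.

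[15] O. F. Bandtlow and O. Jenkinson, "Explicit eigenvalue estimates for transfer operators acting on spaces of holomorphic functions," *Adv. Math.*, 218, 2008.

[16] M. Pollicott and O. Jenkinson, "Computing invariant densities and metric entropy," *Commun. Math. Phys.*, 211, 2000.

[17] I. Moret, "A note on the superlinear convergence of GMRES," *SIAM J. Numer. Anal.*, 34, 1997.

[18] J. Moser, "A new proof of De Giorgi's theorem concerning the regularity problem for elliptic differential equations," *Comm. Pure Appl. Math.*, 13, 1960.

[19] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, "Learning without mixing: towards a sharp analysis of linear system identification," *COLT*, 2018.

[20] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

## Appendix: Proofs

### A. Preliminary lemmas

**Lemma 11 (Perturbed trajectories).** Let $\lambda=(1+\rho)/2$. There are constants $r_0,C_0>0$ with the following property. Let $x_k$ be a trajectory in $\mathcal X$, and let $z_{k+1}=f(z_k,u_k)+\omega_k$ be a complex trajectory with $|z_0-x_0|\le r_0$ and $|\omega_k|\le\omega\le r_0$. Then
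$$|z_k-x_k|\le C_0(\lambda^k|z_0-x_0|+\omega)\le r/4\qquad\forall k\ge0.$$

**Proof:** By Definition 1(i), a product of $j$ consecutive state Jacobians along a trajectory has norm at most $M\rho^j$. This holds for interior initial states by differentiation, and on all of $\mathcal X$ by continuity.

By Cauchy's estimates, the error in linearizing $f$ at $x_k$ is at most $C_2|z_k-x_k|^2$ when $|z_k-x_k|\le r/4$. Choose $t\in(0,r/4]$ with $MC_2t\le\lambda-\rho$. As long as the earlier deviations are at most $t$, variation of constants gives $|z_k-x_k|\le b_k$, where
$$b_0=M|z_0-x_0|,\qquad b_{k+1}=(\rho+MC_2t)b_k+M\omega\le\lambda b_k+M\omega.$$
Take $C_0=M/(1-\lambda)$ and $r_0=t/(2C_0)$. Then $b_k\le C_0(\lambda^k|z_0-x_0|+\omega)\le t$, which closes the induction. $\square$

A small complex perturbation of the input acts as a disturbance $\omega_k$. Hence there is a constant $r_1>0$ such that, for every $k$ and every $x\in\mathcal X$, the function $u\mapsto g(\varphi_k(x,u))$ is holomorphic and bounded by $1$ on $(\mathcal U^k)_{r_1}$.

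**Lemma 12 (A fixed horizon).** Let $y_k=g(\varphi_k(x,u))$ satisfy $\|y_k\|_\infty\ge e^{-L}$, with $L\ge3$. Then, for all $q\ge1$,
$$\|y_k\|_\infty\le2e^{Ck\kappa_L/q}\|y_k\|_q,$$
where $\kappa_L=\ln L$ in case (C) and $\kappa_L=1$ in case (F).

**Proof:** Let $G=\|y_k\|_\infty$ be attained at $u^*$. It suffices to prove that $|y_k|\ge G/2$ with probability at least $e^{-Ck\kappa_L}$. In case (F), the single word $u^*$ has probability $(\#\mathcal U)^{-k}$.

In case (C), fix $u\in\mathcal U^k$ and consider
$$\gamma(t)=y_k\big(u^*+\tfrac{1-t}{2}(u-u^*)\big).$$
This function is bounded by $G$ on $[-1,1]$. It is holomorphic and bounded by $1$ within distance $r_1$ of that interval. Its $j$-th Chebyshev coefficient therefore has modulus at most $2\min\{G,e^{-cj}\}$, the second bound being Bernstein's [20, Theorem 8.1]. The $j$-th Chebyshev polynomial has derivative at most $j^2$ in modulus on $[-1,1]$. Thus
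$$\max_{[-1,1]}|\gamma'|\le2G\sum_{j\ge1}j^2\min\{1,e^{L-cj}\}\le CL^3G.$$
So $|y_k|\ge G/2$ on the box $u^*+\tau(\mathcal U^k-u^*)$ with $\tau=cL^{-3}$. This box has probability $\tau^{mk}$. $\square$

**Lemma 13 (Krylov estimate, cf. [17]).** Let $B$ be a compact operator on a complex Hilbert space, with $\|B\|\le1/2$ and singular values $s_1\ge s_2\ge\cdots$. For every vector $v$ and every $K\ge1$ there is a monic polynomial $\chi$ of degree $K$, with all roots in $\{|z|\le1/2\}$, such that
$$\|\chi(B)v\|\le s_1\cdots s_K\|v\|.$$

**Proof:** If $v,\dots,B^{K-1}v$ are linearly dependent, multiply the minimal polynomial of $v$ by a power of $z$. Its nonzero roots are eigenvalues of $B$.

Otherwise let $\Pi$ be the orthogonal projection onto their span $E$, and let $\chi$ be the characteristic polynomial of $\Pi B|_E$. Its roots have modulus at most $1/2$. By Cayley–Hamilton, $\Pi\chi(B)v=0$, so $\|\chi(B)v\|=\operatorname{dist}(B^Kv,E)$. With $V=\|v\wedge\dots\wedge B^{K-1}v\|>0$, we obtain
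$$V\|\chi(B)v\|=\|v\wedge Bv\wedge\dots\wedge B^Kv\|\le\|v\|\,\|Bv\wedge\dots\wedge B^Kv\|\le\|v\|\,s_1\cdots s_K\,V.\qquad\square$$

**Lemma 14 (Extrapolation of averages).** Let $H$ be holomorphic on $\mathcal X_r$ with $|H|\le1$. For $x\in\mathcal X$ put $m_k=\mathbb E\,H(\varphi_k(x,u))$, with independent inputs of law $\mu$. Then, for every $N\ge1$,
$$\sup_{k\ge0}|m_k|\le C^N\Big(\max_{k\le N}|m_k|+e^{-cN^{1+1/d}}\Big).\tag{7}$$

**Proof:**

*The averaging operator.* Let $\Omega=\mathcal X_{r_0}$, whose volume is at most $C$. Let $\mathcal H$ be the Hilbert space of square integrable holomorphic functions on $\Omega$ that vanish at $x$. The mean value property and Cauchy's estimates give
$$|h|+|\nabla h|\le C\|h\|\quad\text{on }\mathcal X_{3r_0/4},\qquad h\in\mathcal H.\tag{8}$$
Lemma 11 and Definition 1(i) give
$$|\varphi_J(z,u)-\varphi_J(x,u)|\le C\lambda^J,\qquad z\in\Omega.$$
For large $J$ this is less than $r_0/4$. The segment joining the two points then lies in $\mathcal X_{r_0/4}$, because $\varphi_J(x,u)\in\mathcal X$. Define
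$$(\mathcal Kh)(z)=\mathbb E\,h(\varphi_J(z,u)),\qquad Bh=\mathcal Kh-(\mathcal Kh)(x).$$
By (8), $B$ acts on $\mathcal H$ with $\|B\|\le C\lambda^J$. Fix a constant $J$ so large that $\|B\|\le1/2$.

*Singular values.* Choose an $(r_0/8)$-net of $\mathcal X$ consisting of at most $C$ points of $\mathcal X$. Every point of $\mathcal X_{r_0/4}$ is within $3r_0/8$ of a net point. Suppose that all derivatives of $h$ of order less than $D$ vanish on the net. The Schwarz lemma on the polydiscs of radius $3r_0/4$ then gives $|h|\le C2^{-D}\|h\|$ on $\mathcal X_{r_0/4}$.

Thus $\|Bh\|\le C2^{-D}\|h\|$ on a subspace of codimension at most $CD^d$. It follows that $B$ is compact and
$$s_i\le Ce^{-ci^{1/d}},\qquad s_1\cdots s_K\le C^Ke^{-cK^{1+1/d}}.\tag{9}$$

*Extrapolation.* Fix $0\le i<J$ and let $H_i(z)=\mathbb E\,H(\varphi_i(z,u))$. By Lemma 11 this function is holomorphic and bounded by $1$ on $\Omega$. Put $v=H_i-H_i(x)$, so that $\|v\|\le C$. Since $\mathcal K$ fixes constants, $B^jv=\mathcal K^jH_i-m_{jJ+i}$. Therefore
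$$\delta_j:=m_{(j+1)J+i}-m_{jJ+i}=\psi(B^jv),$$
where the functional $\psi(h)=(\mathcal Kh)(x)$ has norm at most $C$.

Take $\chi(z)=\prod_{l=1}^K(z-\theta_l)$ from Lemma 13 and set $\chi^*(z)=\prod_{l=1}^K(1-\theta_lz)$. For $j\ge K$, the coefficient of $z^j$ in $\chi^*(z)\sum_n\delta_nz^n$ is $\psi(B^{j-K}\chi(B)v)$. The earlier coefficients involve only $\delta_0,\dots,\delta_{K-1}$.

The absolute values of the Taylor coefficients of $\chi^*$ sum to at most $(3/2)^K$, and those of $1/\chi^*$ to at most $2^K$. Multiplying by $1/\chi^*$ thus gives
$$\sum_{j\ge0}|\delta_j|\le3^K\sum_{j<K}|\delta_j|+C\,2^Ks_1\cdots s_K.\tag{10}$$

For $N\ge2J$ take $K=\lfloor N/J\rfloor-1\ge N/(3J)$. The differences $\delta_j$ with $j<K$ involve only $m_k$ with $k\le N$. Since $|m_{jJ+i}|\le|m_i|+\sum_n|\delta_n|$, (9) and (10) prove (7). For $N<2J$, (7) follows from $|m_k|\le1$ after enlarging $C$. $\square$

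### B. Proof of Theorem 4

Assume $W(x)>\varepsilon$, since otherwise there is nothing to prove. For $q=2,4,8,\dots$ define
$$S_q=\max\Big\{e^{-2\ell},\ \sup_{k\ge0}\|y_k\|_q\Big\}.$$

*Reduction of each moment to a short horizon.* Apply Lemma 14 with $H=g^q$, so that $m_k=\|y_k\|_q^q$. Its constants do not depend on $q$, because $|g^q|\le1$. Choose
$$N_q=\lceil C_1(q\ell)^{d/(d+1)}\rceil,$$
with $C_1$ so large that $C^{N_q}e^{-cN_q^{1+1/d}}\le\frac12e^{-2q\ell}$ in (7). If $S_q>e^{-2\ell}$, this term can be absorbed into the left side of (7), and
$$S_q\le e^{CN_q/q}\max_{k\le N_q}\|y_k\|_q.\tag{11}$$

*Halving the exponent.* Let $q\ge4$ and $S_q>e^{-2\ell}$. Since $N_q/q\le C\ell$, an index $k$ attaining the maximum in (11) satisfies $\|y_k\|_\infty\ge e^{-C\ell}$. Lemma 12 with exponent $q/2$ gives
$$\|y_k\|_q\le\|y_k\|_\infty\le2e^{C\kappa N_q/q}S_{q/2}.$$
Together with (11), this yields
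$$S_q\le2\exp\big(C\Delta_d(\varepsilon)\,q^{-1/(d+1)}\big)S_{q/2}.\tag{12}$$
Inequality (12) also holds, trivially, when $S_q=e^{-2\ell}$.

Let $Q$ be the power of two in $[\ell^2,2\ell^2)$. The sum of $q^{-1/(d+1)}$ over powers of two converges, and the factors $2$ in (12) multiply to at most $Q$. Hence
$$S_Q\le e^{C\Delta_d(\varepsilon)}S_2.\tag{13}$$

*From the supremum to a high moment.* By boundedness and Cauchy's estimates, $g$ is $C$-Lipschitz on $\mathcal X$. So there is $k_0=\lceil C\ell\rceil$ with the following property: applying only the last $k_0$ inputs of a longer sequence, starting from $x$, changes the final output by at most $\varepsilon/2$. Some $k\le k_0$ therefore has $\|y_k\|_\infty\ge W(x)/2\ge e^{-\ell}$. By Lemma 12,
$$W(x)\le4e^{C\ell\kappa/Q}S_Q\le CS_Q.\tag{14}$$

*Conclusion.* Combining (14), (13) and (11) with $q=2$ gives
$$W(x)\le e^{C\Delta_d(\varepsilon)}\max\Big\{e^{-2\ell},\ \max_{k\le N_2}\|y_k\|_2\Big\}.$$
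Since $\Delta_d(\varepsilon)=o(\ell)$, there is a constant $\varepsilon_0$ such that $e^{C\Delta_d(\varepsilon)-2\ell}\le\varepsilon$ for $\varepsilon\le\varepsilon_0$. This proves (3) for those $\varepsilon$. For $\varepsilon>\varepsilon_0$, use the result for $\varepsilon_0$ and enlarge $C$. $\square$

### C. Proof of Theorem 5

Assume $W>\varepsilon$, and take $N$ and $A$ from Theorem 4. Every $x\in\mathcal X$ has $W(x)>\varepsilon$, so some $k\le N$ has $\|y_k\|_2\ge W(x)/A$. Also $|y_k|\le W(x)$. Under independent uniform inputs, the event $|y_k|\ge W(x)/(2A)$ therefore has probability at least $3/(4A^2)$.

For an exciting input, the conditional law of the next $N$ inputs dominates $a^N\mu^{\otimes N}$. Thus, at every time $t$,
$$\Pr\Big(\max_{t\le k\le t+N}|y_k|\ge\frac W{2A}\ \Big|\ \mathcal F_t\Big)\ge p_0:=\frac{3a^N}{4A^2}\ge e^{-C\Delta_d(\varepsilon)}.\tag{15}$$

*Statement (a).* Stationarity and (15) give $(N+1)R^2\ge p_0W^2/(4A^2)$, so $W\le\bar AR$. The choice $\varepsilon=R$ gives (4).

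*Statement (b).* The record contains $n_T=\lfloor(T+1)/(N+1)\rfloor$ disjoint windows of $N+1$ samples. The probability that the event in (15) fails in all of them is at most $e^{-p_0n_T}$. This is at most $\beta$ if $\bar A\ge2(N+1)/p_0$. Taking also $\bar A\ge2A$ proves (5). $\square$

### D. Proof of Theorem 7

Call a system in $\mathcal P_d$, together with an initial state, a *candidate*.

*A finite net.* Consider the points of the grid $(r/8)\mathbb Z^{d+m}$ within distance $r/8$ of $\mathcal X\times\mathcal U$. There are at most $C$ possibilities for this set. The pair $(f,g)$ is holomorphic and bounded by $M$ on the polydisc of radius $r/2$ around each such point. Its Taylor coefficients of degree $j$, multiplied by $(r/2)^j$, are bounded by $M$.

Record the set of grid points, the scaled coefficients of degree at most $\lceil2\log_2T\rceil$, and the initial state. Round the coefficients and the initial state to precision $T^{-2}$. There are at most $\exp(C(\ln T)^{d+m+1})$ records.

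If two candidates have the same record, their maps differ by at most $CT^{-2}$ on the concentric closed polydiscs of radius $r/8$. These cover the state-input sets of both candidates. A trajectory of one is therefore a perturbed trajectory of the other. By Lemma 11, for large $T$ their outputs differ by at most $1/T$, for all times and all inputs. The same holds for their steady-state maps.

Choose one candidate for each record that occurs, and call the resulting set $\mathcal N$. Then
$$h_T:=\ln(3T\,\#\mathcal N)\le C(\ln T)^{d+m+1}.$$
For $P'\in\mathcal N$, let $e_k$ be its output minus the noise-free output of the plant.

*Noise.* The value $e_k$ is determined before $v_k$ is drawn. Apply Markov's inequality to the supermartingale $\exp\sum_k(te_kv_k-t^2\sigma_v^2e_k^2/2)$ with $t=1/(2\sigma_v^2)$. Outside an event of probability $1/(3T)$, every $P'\in\mathcal N$ satisfies
$$\sum_ke_kv_k\le\tfrac14\sum_ke_k^2+2\sigma_v^2h_T.\tag{16}$$
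Outside another event of probability $1/(3T)$, we have $\max_k|v_k|\le C\sqrt{\ln T}$.

*Excitation.* The parallel connection of $P'$ and $P$, with output $e_k/2$, belongs to $\mathcal P_{2d}$. Put $W'=\|F_{P'}-F_P\|_\infty$. If $W'>2/T$, apply (15) with order $2d$ and $\varepsilon=1/T$. Each of the $n_T$ windows contains an error $|e_k|\ge W'/(2A)$ with conditional probability at least $p_0$.

By the Chernoff bound, at least $p_0n_T/2$ windows do so, except with probability $e^{-p_0n_T/8}$. Since $p_0n_T=T^{1-o(1)}$, this probability is at most $e^{-h_T}$ for large $T$. Outside a third event of probability $1/(3T)$, every $P'\in\mathcal N$ with $W'>2/T$ therefore satisfies
$$\sum_ke_k^2\ge\frac{p_0n_T}{8A^2}W'^2\ge T\,e^{-C\Delta_{2d}(1/T)}\,W'^2.\tag{17}$$

*Conclusion.* Work outside the three exceptional events. For a least squares estimate put $\hat e_k=\hat y_k-y_k$. Comparison with the true plant gives
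$$\sum_k\hat e_k^2\le2\sum_k\hat e_kv_k+1.$$
Let $P'\in\mathcal N$ have the same record as the estimate. Then $|e_k-\hat e_k|\le1/T$ and $|e_k|,|\hat e_k|\le2$, so
$$\sum_ke_k^2\le2\sum_ke_kv_k+C\sqrt{\ln T}.$$
By (16), $\sum_ke_k^2\le Ch_T$. By (17), either $W'\le2/T$ or $W'\le T^{-1/2}e^{C\Delta_{2d}(1/T)}$. Finally $\|F_{\hat P}-F_P\|_\infty\le W'+1/T$, which proves (6). $\square$

### E. Proof of Theorem 10

*Statement (a).* Let $p_1,\dots,p_d$ be the first $d$ primes, let $\Gamma=\operatorname{diag}(1/p_i)$, and let $\mathbf 1$ be the vector of ones. On $\mathcal X=[-1,1]^d$ take
$$f(x,u)=\tfrac{1+u}2\,\Gamma x+\tfrac{1-u}2\,\mathbf 1,\qquad x_0=\mathbf 1.$$
If the input ends with exactly $k$ symbols $+1$, the state is $\Gamma^k\mathbf 1$.

For $\alpha\in\{0,\dots,D-1\}^d$ put $t_\alpha=\prod_ip_i^{-\alpha_i}$. These are $K+1=D^d$ distinct reciprocals of integers not exceeding $e^{CD}$. Their mutual distances are therefore at least $e^{-2CD}$. Define
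$$g(x)=\gamma\sum_\alpha\frac{x^\alpha}{\prod_{\alpha'\ne\alpha}(t_\alpha-t_{\alpha'})}.$$
With $\gamma=e^{-C'D^{d+1}}$ and $C'$ large enough, $|g|\le1$ on $\{|x|<2\}$. The system thus belongs to $\mathcal P_d$.

The number $g(\Gamma^k\mathbf 1)/\gamma$ is the divided difference of $t^k$ at the $K+1$ nodes. It equals $0$ for $k<K$ and $1$ for $k=K$. Hence $W\ge\gamma$, and the output is zero unless the last $K$ inputs are all $+1$. That event has probability $2^{-K}$, which gives the claims about $R$ and the test. Take the largest $D$ with $\gamma>\varepsilon$. Then $K\ge c\,\ell^{d/(d+1)}$.

*Statements (b) and (c).* Take $f(x,u)=(x+u)/2$ on $[-1,1]$. In steady state, $1-x=\sum_{j\ge1}2^{-j}(1-u_{-j})$. All terms are nonnegative, so
$$\Pr(x\ge1-2^{-n})\le\prod_{j=1}^n2^{j-n-1}\le2^{-n^2/2}.$$

For (b), let $g(x)=((1+x)/3)^{4^n}$, which is bounded by $1$ on $\mathcal X_1$. Then
$$W=(2/3)^{4^n},\qquad R^2/W^2\le2^{-n^2/2}+e^{-2^n}.$$
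Since $\ln\ln(1/W)$ is of order $n$, the claim follows.

For (c), let $g(x)=2^{-ns}b(2^n(1-x))$, where $b$ is smooth, supported in $[-1,1]$, and $0\le b\le b(0)$. Choose $b(0)\in(0,1]$ small enough to meet the prescribed derivative bound, which then holds for every $n$. We have $W=b(0)2^{-ns}$ and $R\le2^{-n^2/4}$. Hence $W/R^\alpha\to\infty$ for every $\alpha>0$.

*Statement (d).* Let $\sigma$ be the sigmoid function. Consider the GRU with $n\ge2$ neurons
$$x_{(1)}^+=\tfrac12x_{(1)}+\tfrac12\tanh1,\qquad x_{(j+1)}^+=\tfrac12x_{(j+1)}+\tfrac12\tanh\big(\sigma(u)x_{(j)}\big),\qquad y=\tfrac12x_{(n)}.$$
Its update gate is $1/2$, its reset gate is $\sigma(u)$, and its recurrent matrix is a shift. Thus $\nu=\sigma(1)<1$, and it contracts at rate $(1+\nu)/2$. Each component involves at most two states and the input, so the analyticity bounds do not depend on $n$.

At the equilibrium for $u\equiv1$ we have $x_{(j+1)}=\tanh(\nu x_{(j)})$ and $0<x_{(j)}\le\nu^{j-1}$. Hence
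$$x_{(j+1)}\ge\nu x_{(j)}(1-\nu^{2j}/3).$$
The product of the last factors converges to a positive number, so $W\ge c\nu^n$ with $c$ independent of $n$.

Under independent inputs, the current input is independent of the current state. Stationarity and the triangle inequality give
$$\|x_{(j+1)}\|_2\le\tfrac12\|x_{(j+1)}\|_2+\tfrac12\nu_2\|x_{(j)}\|_2,\qquad \nu_2=\|\sigma(u)\|_2<\nu.$$
Therefore $R\le\nu_2^{\,n-1}$, and $W\ge cR^\alpha$ with $\alpha=\ln\nu/\ln\nu_2\in(0,1)$. $\square$
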